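# Two-Stage Constrained Submodular Maximization Stays Hard When Each Function Can Be Solved Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage maximization of $m$ monotone submodular functions on $n$ elements, each under its own $p$-matroid (or $p$-extendible) constraint. We give the algorithm unlimited computation and let it ask arbitrary yes/no questions about one function and its constraint at a time. In particular, it can solve every single-function problem exactly. For fixed $m\ge2$ and $p$, we prove that the best ratio attainable with polynomially many questions is $\Theta(1/m+1/p)$. Under $p$-matroid constraints, ratio $1/m+C/p$ requires $n^{\Omega(\log n)}$ questions, where $C$ is a large absolute constant. Under $p$-extendible constraints, exceeding $\rho=1-(1-1/m)(1-1/p)$ by a constant requires $2^{\Omega(n)}$ questions, while a randomized algorithm attains $(1-2/\sqrt p)\rho$ for $p\ge5$.

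**Keywords:** Submodular maximization · Communication complexity · Independence system constraints

## 1 Introduction

Submodular maximization is a standard model for summarization and recommendation. Its basic form is $\max_{T\in\mathcal I}f(T)$, for a monotone submodular function $f$ and a constraint $\mathcal I$. We first recall what is known for one function, and then turn to summaries shared by several functions.

Fisher et al. [8] showed that greedy has ratio $1/(p+1)$ under $p$ matroids, and Lee et al. [10] improved this to $1/(p+\epsilon)$ for $p\ge2$. The order $1/p$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [9]. Mestre [11] introduced the larger class of $p$-extendible systems. For these, Feldman et al. [7] ruled out ratio $1/p+\epsilon$ in polynomial time with an independence oracle, even for linear objectives.

In the *two-stage* problem of Balkanski et al. [3], one keeps $\ell$ elements, and each of $m$ functions then uses its best feasible subset of them. Stan et al. [16] obtained ratio $(1-e^{-2})/2$ under a matroid. Yang et al. [17] gave each function its own constraint. They stated ratios $(1-e^{-2})/(p+1)$ for $p$-matroids and $(1-e^{-2})/(r+1)$ for $p$-extendible systems of rank $r$. Their journal version [18] reaches $(1-e^{-(p+1)})/(p+1)$ for $p$-exchange systems; see [12] for later work.

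How far can these ratios be improved? The lower bounds of [7,9] come from the difficulty of optimizing one function, and they vanish if an exact solver for one function is available. Such a solver gives ratio $1/m$ by serving only the best function. We show that neither this solver nor any other oracle for individual functions gains more than a constant factor over $\max\{1/m,1/p\}$, using polynomially many queries. For fixed $m\ge2$ and $p$, our bounds are as follows, with $\rho=1-(1-1/m)(1-1/p)$.

| Constraints | Attainable ratio | Hard ratio | Queries needed for the hard ratio |
|---|---|---|---|
| $p$-matroid | $\max\{\frac1m,\frac{1-\epsilon}{p+2}\}$ | $\frac1m+\frac Cp$ | $n^{\Omega(\log n)}$ |
| $p$-extendible | the same, and $(1-\frac2{\sqrt p})\rho$ for $p\ge5$ | $\rho+\epsilon$ | $2^{\Omega(n)}$ |

Thus the $p$-matroid ratio of [17] has the optimal order once $m\ge p$, even with exact solvers and without any complexity assumption. When $m=o(p)$, ignoring all functions but one is asymptotically optimal.

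Our lower bounds reduce from set disjointness, in the manner of Nisan [13]. The closest earlier result we know is the communication lower bound of Schapira and Singer [15] for choosing a common set for agents with general subadditive valuations. The main work here is to obtain hard valuations from only $p$ matroids. We combine a low-degree test [5], a variant of the matroids of Balcan and Harvey [2], and the approach of [9], which sparsifies a constraint system and encodes it as a matching. Our $p$-extendible example adapts the hidden set of [7].

Section 2 gives the model and the reduction. Section 3 treats $p$-matroid constraints. Section 4 treats $p$-extendible constraints and gives the algorithms, which apply to both classes. Section 5 concludes.

## 2 Preliminaries

Let $\Omega$ be a ground set of size $n$. For each $i\in[m]$ we have a monotone submodular function $f_i$ with $f_i(\emptyset)=0$, and an *independence system* $\mathcal I^i$, that is, a nonempty family closed under taking subsets. Write $A+e=A\cup\{e\}$ and $f_i(e\mid A)=f_i(A+e)-f_i(A)$. Put
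$$g_i(S)=\max\{f_i(T):T\subseteq S,\ T\in\mathcal I^i\},\qquad G(S)=\sum_{i=1}^m g_i(S).$$
The problem is to approximate
$$\mathrm{OPT}=\max_{S\subseteq\Omega,\ |S|\le\ell}G(S).$$
Using the sum instead of the average does not affect ratios. Ratios of randomized algorithms are measured in expectation.

A *$p$-matroid* is an intersection of $p$ matroids. In our partition matroids, a set is independent if it has at most one element in each block.

**Definition 1** [11]. An independence system $\mathcal I$ is *$p$-extendible* if the following holds. Whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+e\in\mathcal I$.

Every $p$-matroid is $p$-extendible [11].

**Definition 2.** A *local query* names an index $i$ and asks any yes/no question about the pair $(f_i,\mathcal I^i)$. Queries may be adaptive, and computation is free.

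We assume that function values have polynomial bit length. Then polynomially many local queries simulate a value query, an independence query, an evaluation of $g_i$, or an exact maximization of $f_i$. Our lower bounds count queries in the worst case and only require the algorithm to output $S$.

The hard instances hide a solution in a large family. For an integer $t\ge2$, call a family $\mathcal O$ of $\ell$-sets *$t$-separated* if distinct members share at most $\ell/t^3$ elements. A member $O$ is *heavy for $S$* if $|S\cap O|>2\ell/t$.

**Lemma 1.** *If $\mathcal O$ is $t$-separated and $|S|\le\ell$, then $\sum_{O\text{ heavy for }S}|S\cap O|\le(1+1/t)\ell$.*

*Proof.* By inclusion–exclusion, any $j\le t$ members satisfy
$$\sum|S\cap O|\le\ell+\binom j2\frac{\ell}{t^3}\le(1+1/t)\ell<2\ell.$$
So fewer than $t$ members are heavy, and the same inequality applies to them. ∎

In the *promise disjointness* problem, $m$ players hold subsets of a universe of size $M$. The subsets are either pairwise disjoint, or have one common element and are otherwise disjoint.

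**Fact 1** [4]. *A randomized blackboard protocol that decides promise disjointness with error at most $1/5$ writes $\Omega(M/m^2)$ bits, even with shared randomness.*

**Lemma 2.** *Let $\mathcal O$ be a family of $\ell$-sets. Suppose that each $\mathcal X\subseteq\mathcal O$ determines a function and a constraint whose second-stage value $g_{\mathcal X}$ lies in $\{0,\dots,\ell\}$, and that:*

1. *$g_{\mathcal X}(O)=\ell$ for every $O\in\mathcal X$;*
2. *$\sum_i g_{\mathcal X_i}(S)\le\sigma m\ell$ whenever $\mathcal X_1,\dots,\mathcal X_m$ are pairwise disjoint and $|S|\le\ell$.*

*Then ratio $\sigma+\epsilon$ on these instances requires $\Omega(\epsilon|\mathcal O|/m^2)-O(m\log(\ell+1))$ local queries.*

*Proof.* Player $i$ holds $\mathcal X_i$. All players simulate the algorithm with shared randomness, and each answers the queries about their own pair on the blackboard. When $S$ is output, each announces $g_{\mathcal X_i}(S)$.

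If the inputs have a common member, then $\mathrm{OPT}=m\ell$. The variable $G(S)/(m\ell)\in[0,1]$ then has mean at least $\sigma+\epsilon$, so it exceeds $\sigma$ with probability at least $\epsilon$. For disjoint inputs it never exceeds $\sigma$. Hence $\lceil2/\epsilon\rceil$ repetitions decide disjointness with error at most $e^{-2}<1/5$, and Fact 1 applies. ∎

## 3 $P$-Matroid System Constraints

We build a public $p$-matroid with superpolynomially many well-separated solutions of size $\ell$. Every independent set is covered by a few of these solutions, apart from $O(\ell/p)$ elements. Each function then privately makes an arbitrary subfamily of the solutions almost worthless.

### 3.1 Construction

Let $d$ be a sufficiently large integer, later chosen proportional to $p$. Fix a prime $q\in[d^{20},2d^{20}]$, and let the dimension $K$ be sufficiently large in terms of $d$. Set
$$\gamma=q^{-1/10},\quad t=d^3,\quad \kappa=101,\quad \Delta=16\kappa^2d,\quad N=q^K,\quad \ell=dN.$$

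**Checks.** A *quadratic* is a polynomial of total degree at most two. Let $\mathcal Q$ be the set of quadratics on $\mathbb F_q^K$, so $|\mathcal Q|=q^{\binom{K+2}2}$. Distinct quadratics agree on at most a $2/q$ fraction of the points. A *cube* is a three-dimensional affine subspace, and there are $q^{10}$ quadratics on each cube.

A *check* $c=(D,x_1,\dots,x_\kappa)$ consists of a cube $D$ and points $x_j\in D$. We say that $c$ *reads* these points. A random check has a uniform cube and independent uniform points in it.

For a map $\pi:\mathbb F_q^K\to\mathbb F_q$, let $\mathcal L(\pi)$ be the set of $Q\in\mathcal Q$ that agree with $\pi$ on at least a $\gamma/2$ fraction of the points. Then
$$|\mathcal L(\pi)|\le4/\gamma\le8d^2. \tag{1}$$
Indeed, $j=\lceil4/\gamma\rceil$ such quadratics would give $1\ge j\gamma/2-j^2/q>1$ by inclusion–exclusion.

A check is *stray for $\pi$* if some quadratic $h$ on its cube agrees with $\pi$ at all points read, but is not the restriction of any member of $\mathcal L(\pi)$.

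Fix a list of $\ell$ checks and a coloring of $\mathbb F_q^K$ by $4\kappa^2$ colors with the following properties. Lemma 5 shows that they exist.

- **(P1)** The $\kappa$ points of each check have distinct colors, and each point is read by at most $\Delta$ checks.
- **(P2)** Distinct members of $\mathcal Q$ have the same restriction to the cube for at most $\ell/t^3$ checks.
- **(P3)** For every $\pi$, at most $20\ell/d$ checks are stray.

**Ground set.** Let $\Omega$ consist of the pairs $(c,h)$, where $c$ is an entry of the list and $h$ is a quadratic on its cube $D_c$. Thus $n=q^{10}\ell$. For $Q\in\mathcal Q$, put
$$O_Q=\{(c,Q|_{D_c}):c\text{ in the list}\}.$$
By (P2), the family $\mathcal O=\{O_Q:Q\in\mathcal Q\}$ is $t$-separated. For fixed $d$, it has $|\mathcal Q|=n^{\Omega(\log n)}$ members.

**Public matroids.** Consistency is enforced by intersecting lines, applied digit by digit (compare [1,9]). Choose a prime $P\in[\Delta,2\Delta]$ and an injection $(\theta_1,\dots,\theta_{20}):\mathbb F_q\to\mathbb F_P^{20}$. For each point $x$, give the checks reading $x$ distinct offsets $a(c,x)\in\mathbb F_P$. Let $\mathcal I$ be the intersection of the following partition matroids.

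- One matroid has a block $\{(c,h):h\text{ a quadratic on }D_c\}$ for each check $c$.
- There is one matroid for each color $\chi$, index $j\in[20]$ and $z\in\mathbb F_P$. If $c$ reads a point $x$ of color $\chi$, then $(c,h)$ lies in the block labeled $\big(x,\ a(c,x)+z\,\theta_j(h(x))\big)$. All other elements form singleton blocks.

These are well defined by (P1). Their number is $1+80\kappa^2P\le c_0d$, where $c_0=2561\kappa^4$.

**Private functions.** Put
$$\lambda=\lfloor\ell/t^3\rfloor,\qquad b=\lceil2\ell/t\rceil,\qquad \psi(j)=bj-\lambda\binom j2.$$
For $J\subseteq\mathcal O$, let $U(J)$ be the union of its members and let $\phi(A,J)=\psi(|J|)+|A\setminus U(J)|$. For $\mathcal X\subseteq\mathcal O$, define
$$\mathrm{rk}_{\mathcal X}(A)=\min\Big\{\ell,\ \min_{J\subseteq\mathcal O\setminus\mathcal X,\ |J|\le t}\phi(A,J)\Big\}.$$

### 3.2 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For fixed $m\ge2$ and $p$, and infinitely many $n$, ratio $1/m+C/p$ under $p$-matroid constraints requires $n^{\Omega(\log n)}$ local queries. This holds in each of two special cases:*

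*(a) all constraints are the same known intersection of $p$ partition matroids, and each $f_i$ is a matroid rank function;*

*(b) $f_i(T)=|T|$ for all $i$, and the constraints share $p-1$ known partition matroids.*

*Proof.* Take $d=\lfloor(p-1)/c_0\rfloor$. We may assume that $d$ is large, since otherwise a large $C$ makes the stated ratio exceed one. Pad $\mathcal I$ with free matroids as needed.

Lemma 3 below shows that $\mathrm{rk}_{\mathcal X}$ is a matroid rank function satisfying
$$\mathrm{rk}_{\mathcal X}(O)=\ell\ \ (O\in\mathcal X),\qquad \mathrm{rk}_{\mathcal X}(O)\le3\ell/t\ \ (O\in\mathcal O\setminus\mathcal X). \tag{2}$$
Use it as the objective in case (a), and use its matroid as the last constraint in case (b). In both cases,
$$g_{\mathcal X}(S)=\max\{\mathrm{rk}_{\mathcal X}(T):T\subseteq S,\ T\in\mathcal I\}.$$
We verify the two conditions of Lemma 2.

The set $O_Q$ has one element per check. Two of its elements whose checks read $x$ have the same value $Q(x)$ and different offsets, so they lie in different blocks. Hence $O_Q\in\mathcal I$, and (2) gives condition 1.

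Now let $T\in\mathcal I$. Suppose that the checks of two distinct elements $(c,h),(c',h')\in T$ both read $x$, and that $h(x)\ne h'(x)$. Then $\theta_j(h(x))\ne\theta_j(h'(x))$ for some $j$. The equation
$$a(c,x)+z\,\theta_j(h(x))=a(c',x)+z\,\theta_j(h'(x))$$
has a solution $z$, so the two elements share a block. This contradicts $T\in\mathcal I$.

Consequently, one map $\pi$ agrees with every element of $T$ at all points its check reads. If $(c,h)\in T$ and $c$ is not stray for $\pi$, then $(c,h)\in O_Q$ for some $Q\in\mathcal L(\pi)$. Since $T$ has at most one element per check, (P3) and subadditivity give
$$\mathrm{rk}_{\mathcal X}(T)\le\frac{20\ell}d+\sum_{Q\in\mathcal L(\pi)}\mathrm{rk}_{\mathcal X}(T\cap O_Q). \tag{3}$$

Suppose that $T\subseteq S$ and $|S|\le\ell$. A term of the sum in (3) is at most $3\ell/t$ unless $O_Q$ belongs to $\mathcal X$ and is heavy for $S$. In that case it is at most $|S\cap O_Q|$. Using (1) and $t=d^3$, we obtain
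$$g_{\mathcal X}(S)\le\frac{44\ell}d+\sum_{O\in\mathcal X,\ O\text{ heavy for }S}|S\cap O|.$$
For pairwise disjoint $\mathcal X_1,\dots,\mathcal X_m$, each heavy member is counted at most once. Lemma 1 yields
$$\sum_i g_{\mathcal X_i}(S)\le\frac{44m\ell}d+\Big(1+\frac1t\Big)\ell\le\Big(\frac1m+\frac{45}d\Big)m\ell.$$
This is condition 2. Apply Lemma 2 with $\epsilon=1/d$, note that $46/d\le92c_0/p$, and let $K$ grow. ∎

It remains to prove (2) and to construct the list of checks. The first lemma is a variant of the construction in [2].

**Lemma 3.** *The function $\mathrm{rk}=\mathrm{rk}_{\mathcal X}$ is a matroid rank function and satisfies (2).*

*Proof.* Since $b\ge2\lambda t$, we have $\psi(j)\ge jb/2$ for $0\le j\le2t$. In particular, $\psi(j)\ge\ell$ for $t<j\le2t$. Therefore
$$\mathrm{rk}(A)\le\phi(A,J)\quad\text{for all }J\subseteq\mathcal O\setminus\mathcal X\text{ with }|J|\le2t. \tag{4}$$
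The function is integer-valued and monotone, and $0\le\mathrm{rk}(A)\le|A|$. It is thus a rank function if it is submodular.

If $\mathrm{rk}(A)=\ell$ or $\mathrm{rk}(B)=\ell$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima, and put $U=U(J)$ and $U'=U(J')$. Counting each element separately gives
$$|A\setminus U|+|B\setminus U'|\ge|(A\cup B)\setminus(U\cup U')|+|(A\cap B)\setminus(U\cap U')|.$$
Let $w=|J\setminus J'|\cdot|J'\setminus J|$. Each element of $(U\cap U')\setminus U(J\cap J')$ lies in a member of $J\setminus J'$ and in a member of $J'\setminus J$. There are at most $\lambda w$ such elements. On the other hand,
$$\psi(|J|)+\psi(|J'|)=\psi(|J\cup J'|)+\psi(|J\cap J'|)+\lambda w.$$
Combining these relations with (4), we get
$$\mathrm{rk}(A)+\mathrm{rk}(B)\ge\phi(A\cup B,J\cup J')+\phi(A\cap B,J\cap J')\ge\mathrm{rk}(A\cup B)+\mathrm{rk}(A\cap B).$$

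For $O\in\mathcal O\setminus\mathcal X$, taking $J=\{O\}$ gives $\mathrm{rk}(O)\le b\le3\ell/t$. For $O\in\mathcal X$, every admissible $J$ has $\phi(O,J)\ge|J|b/2+\ell-|J|\lambda\ge\ell$. ∎

To bound the number of stray checks, we use the cube-versus-cube theorem of Bhangale, Dinur and Livni Navon for degree two. It matters that its threshold does not depend on $K$.

**Fact 2** [5]. *There are absolute constants $\beta_1,\beta_2>0$ such that the following holds for all sufficiently large $q$ and all $K\ge3$. Let $H$ assign a quadratic $H_D$ to every cube $D\subseteq\mathbb F_q^K$. Choose a uniform point $x$ and two independent uniform cubes $D,D'$ containing $x$. If*
$$\Pr[H_D(x)=H_{D'}(x)]\ge\eta\ge\beta_1q^{-1/2},$$
*then some $Q\in\mathcal Q$ satisfies $H_D=Q|_D$ on at least a $\beta_2\eta$ fraction of the cubes.*

**Lemma 4.** *For every $\pi$, a random check is stray with probability at most $2\gamma$.*

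*Proof.* First consider quadratics that agree with $\pi$ on less than a $\gamma$ fraction of the cube. The probability that one of them agrees at all $\kappa$ points is at most $q^{10}\gamma^{101}=\gamma$.

Let $\mathcal B$ be the set of cubes carrying a quadratic that agrees with $\pi$ on at least a $\gamma$ fraction of the cube and is not a restriction of a member of $\mathcal L(\pi)$. It suffices to show that $\mathcal B$ has density at most $\gamma$. Suppose otherwise.

For $D\in\mathcal B$, let $H_D$ be such a quadratic. Complete the table so that, for every $Q\in\mathcal Q$, the cubes outside $\mathcal B$ with $H_D=Q|_D$ have density at most $2/q$ among all cubes. Independent uniform entries achieve this with positive probability. Indeed, there are at least $q^{K-3}$ cubes, so Hoeffding's inequality bounds the failure probability by $|\mathcal Q|\exp(-2q^{K-5})<1$.

Let $\alpha(x)=\Pr_{D\ni x}[H_D(x)=\pi(x)]$. The cubes of $\mathcal B$ give $\mathbb E\,\alpha(x)\ge\gamma^2$. Thus the test in Fact 2 accepts with probability at least
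$$\mathbb E[\alpha(x)^2]\ge\gamma^4=q^{-2/5}\ge\beta_1q^{-1/2}.$$
Hence there is $Q\in\mathcal Q$ for which the cubes $D\in\mathcal B$ with $H_D=Q|_D$ have density at least $\beta_2q^{-2/5}-2/q>1/q$.

By the choice of $H$ on $\mathcal B$, we have $Q\notin\mathcal L(\pi)$. So $Q$ agrees with $\pi$ on less than a $\gamma/2$ fraction of all points, but on at least a $\gamma$ fraction of each of these cubes.

A uniform cube is the image of a uniform injective affine map from $\mathbb F_q^3$. Two distinct arguments map to a uniform pair of distinct points, so their agreement indicators have nonpositive covariance. The fraction of agreement on the cube therefore has variance at most $q^{-3}$. By Chebyshev's inequality, it reaches $\gamma$ with probability at most $4/(\gamma^2q^3)<1/q$, a contradiction. ∎

**Lemma 5.** *There are a list of $\ell$ checks and a coloring satisfying (P1)–(P3).*

*Proof.* Draw $2\ell$ independent random checks, and color the points independently and uniformly. Delete a check if two of its $\kappa$ entries have the same color, or if it reads a point that at least $\Delta$ other drawn checks read.

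The first event has probability at most $\binom\kappa2\big(q^{-3}+\frac1{4\kappa^2}\big)\le\frac18$. A given point is read by at most $2d\kappa$ other checks in expectation, so the second event has probability at most $\kappa\cdot2d\kappa/\Delta=\frac18$. By Markov's inequality, at least $\ell$ checks survive with probability at least $1/2$. The survivors satisfy (P1).

Two distinct quadratics agree on a random cube with probability at most $2/q$. By Hoeffding's inequality, they agree on the cubes of more than $8\ell/q$ drawn checks with probability at most $\exp(-16\ell/q^2)$. There are $q^{O(K^2)}$ pairs, and $8/q\le t^{-3}$. So the drawn checks satisfy the bound in (P2) with probability tending to one as $K\to\infty$.

Finally, $20\ell/d=20N$ and $d\gamma\le q^{-1/20}$. By Lemma 4, the probability that at least $20N$ drawn checks are stray for a fixed $\pi$ is at most
$$\binom{2dN}{20N}(2\gamma)^{20N}\le\Big(\frac{e\,d\gamma}5\Big)^{20N}\le\Big(\frac e5\Big)^{20N}q^{-N}.$$
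There are $q^N$ maps $\pi$, so the bound in (P3) also holds with probability tending to one. Both bounds are preserved by deleting checks. Take an outcome in which all three events occur, and keep any $\ell$ survivors. ∎

## 4 $P$-Extendible System Constraints

For this larger class we obtain an exponential lower bound and determine the leading constant as $p\to\infty$, uniformly in $m$. Recall that
$$\rho=1-\Big(1-\frac1m\Big)\Big(1-\frac1p\Big)=\frac1m+\frac1p-\frac1{mp}.$$

### 4.1 Algorithm

A small part of the budget suffices to collect almost a $1/p$ fraction of the optimum. The rest can then be given to the most valuable function.

For $Z\subseteq\Omega$, let $T_i(Z)$ be the greedy solution for $(f_i,\mathcal I^i)$ inside $Z$. Starting from $\emptyset$, it adds a feasible element of largest marginal value until none remains. Ties are broken by a fixed order on $\Omega$. Put $W(Z)=\sum_if_i(T_i(Z))\le G(Z)$.

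For $e\notin Z$, let $u_i(e,Z)$ be the marginal value at which the run on $Z+e$ adds $e$. Set $u_i(e,Z)=0$ if that run never adds $e$, or if $e\in Z$. Put $u=\sum_iu_i$ and $\mu=\max_eG(\{e\})$. Then
$$0\le u(e,Z)\le\mu\le\mathrm{OPT}\le\ell\mu,$$
where the last inequality follows from subadditivity. We may assume $\mu>0$ and $n\ge2$.

Algorithm 1 learns a sampling distribution by exponential weights [6]. Its analysis follows the smoothness argument for no-regret dynamics [14].

**Algorithm 1.** SampledSummary$(k,\epsilon)$

1. Set $R=\lceil\ell^2\epsilon^{-2}\ln n\rceil$ and $\eta=\sqrt{8\ln n/R}$.
2. For $s=1,\dots,R$:
   - let $y_s$ be the distribution with $y_s(e)\propto\exp\big(\frac\eta\mu\sum_{s'<s}u(e,Z_{s'})\big)$;
   - draw $x_1,\dots,x_k$ independently from $y_s$;
   - set $Z_s=\{x_1,\dots,x_{k-1}\}$ and $X_s=Z_s+x_k$.
3. Return the set maximizing $W$ among all $Z_s$ and $X_s$.

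**Algorithm 2.** SplitBudget

1. For each $i$, find $B_i\in\mathcal I^i$ of size at most $\ell$ that maximizes $f_i$. Let $i^*$ maximize $f_i(B_i)$, and put $v=f_{i^*}(B_{i^*})$.
2. If $\ell\le\sqrt p$, return $B_{i^*}$ when $v\ge\mu$, and a best singleton otherwise.
3. Set $k=\lceil\ell/\sqrt p\rceil$. Compute the successive marginal values of $B_{i^*}$ in any order. Let $B$ consist of the $\ell-k$ elements with the largest values, or of all elements if there are fewer.
4. Run SampledSummary$(k,1/\sqrt p)$ on the functions other than $i^*$. Return the union of its output with $B$.

### 4.2 Theoretical Analysis

We begin with the lower bound.

**Theorem 2.** *Fix $m\ge2$, $p\ge1$ and $\epsilon\in(0,1)$. For infinitely many $n$, ratio $\rho+\epsilon$ under $p$-extendible constraints requires $2^{\Omega(n)}$ local queries, even when $f_i(T)=|T|$ for all $i$.*

*Proof.* Let $t=\lceil6/\epsilon\rceil$ and $\Omega=[\ell]\times[2t^3]$. Form a random $\ell$-set by choosing one element from each row. By Hoeffding's inequality, two such sets share more than $\ell/t^3$ elements with probability at most $\exp(-\ell/(2t^6))$. Hence there is a $t$-separated family $\mathcal O$ of size $\lfloor\exp(\ell/(4t^6))\rfloor=2^{\Omega(n)}$.

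For $\mathcal X\subseteq\mathcal O$, declare $T$ independent if
$$|T\cap O|+p\,|T\setminus O|\le\ell\quad\text{for some }O\in\mathcal X\cup\{\emptyset\}. \tag{5}$$
This family is closed under taking subsets. To check Definition 1, take $Y=B\setminus A$ if $|B\setminus A|\le p$. Otherwise, take any $p$ elements of $B\setminus A$, and keep the set $O$ that witnesses (5) for $B$. Deleting $Y$ lowers the left side by at least $p$, and adding $e$ raises it by at most $p$. So the system is $p$-extendible.

Every $O\in\mathcal X$ is independent, which gives condition 1 of Lemma 2. If $T\subseteq S$ satisfies (5), then
$$|T|\le\ell/p+(1-1/p)|S\cap O|.$$
For pairwise disjoint $\mathcal X_i$, the nonempty witnesses of different functions are distinct. By Lemma 1, every $S$ with $|S|\le\ell$ then has
$$G(S)\le\frac{m\ell}p+\Big(1-\frac1p\Big)\Big(\ell+\frac\ell t+\frac{2m\ell}t\Big)\le\Big(\rho+\frac\epsilon2\Big)m\ell.$$
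Lemma 2 completes the proof. ∎

The analysis of the algorithms rests on the following extension of the usual greedy charging argument [8,11].

**Lemma 6.** *If $\mathcal I^i$ is $p$-extendible, then for all $Z\subseteq\Omega$ and $O\in\mathcal I^i$,*
$$\sum_{o\in O}u_i(o,Z)\ge f_i(O)-(p+1)f_i(T_i(Z)).$$

*Proof.* Let greedy on $Z$ choose $a_1,\dots,a_s$ with marginal values $\delta_1,\dots,\delta_s$. Put $A_j=\{a_1,\dots,a_j\}$ and $T=A_s$.

Define $O=O_0\supseteq O_1\supseteq\dots\supseteq O_s$ so that $O_j$ is disjoint from $A_j$ and $A_j\cup O_j$ is independent. If $a_j\in O_{j-1}$, remove $a_j$. Otherwise, apply Definition 1 to $A_{j-1}\subseteq A_{j-1}\cup O_{j-1}$ and $a_j$, and remove $Y$. In both cases $|O_{j-1}\setminus O_j|\le p$.

Fix $o\in O$. Suppose that $o\notin Z$ and that the run on $Z+o$ chooses $o$. It does so directly after some prefix $A_j$, so $f_i(o\mid T)\le u_i(o,Z)$.

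In every other case, the runs on $Z$ and $Z+o$ coincide. Then $o\notin O_s$, since otherwise the run could continue. Thus $o\in O_{j-1}\setminus O_j$ for some $j$. It was a candidate at step $j$, so $f_i(o\mid T)\le f_i(o\mid A_{j-1})\le\delta_j$.

Summing over $o$ gives
$$f_i(O)-f_i(T)\le\sum_{o\in O}f_i(o\mid T)\le\sum_{o\in O}u_i(o,Z)+p\,f_i(T).\qquad∎$$

**Lemma 7.** *Let $1\le k\le\ell$ and $\epsilon\in(0,1)$. Under $p$-extendible constraints, Algorithm 1 returns at most $k$ elements, with expected value at least*
$$\frac{1-\epsilon}{p+1+\ell/k}\,\mathrm{OPT}.$$
*It uses $\mathrm{poly}(m,n,1/\epsilon)$ value and independence queries.*

*Proof.* Let $W^*$ be the value of $W$ on the output. The regret bound for exponential weights [6, Theorem 2.2] holds for every sequence of gain vectors in $[0,\mu]^n$. It gives
$$\frac1R\sum_s\sum_ey_s(e)u(e,Z_s)\ge\max_e\frac1R\sum_su(e,Z_s)-\mu\sqrt{\frac{\ln n}{2R}}. \tag{6}$$
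The last term is at most $\epsilon\,\mathrm{OPT}/\ell$.

Let $S^*$ be optimal. Applying Lemma 6 to each function's best subset of $S^*$ gives $\sum_{o\in S^*}u(o,Z_s)\ge\mathrm{OPT}-(p+1)W^*$ for all $s$. So the maximum in (6) is at least $(\mathrm{OPT}-(p+1)W^*)/\ell$.

For the left side, fix a round $s$. Let $Z^{(j)}$ be the set of its draws other than the $j$th. The term $u_i(x_j,Z^{(j)})$ vanishes if $x_j$ is drawn more than once. The nonzero terms are the marginal values of distinct steps of the greedy run on $X_s$. Therefore
$$\sum_{j=1}^ku(x_j,Z^{(j)})\le W(X_s)\le W^*.$$
Given the earlier rounds, the draws are independent and identically distributed. Hence
$$\mathbb E\sum_ey_s(e)u(e,Z_s)=\mathbb E\,u(x_k,Z^{(k)})\le\mathbb EW^*/k.$$
Taking expectations in (6) yields $(p+1+\ell/k)\,\mathbb EW^*\ge(1-\epsilon)\mathrm{OPT}$. Each round needs $O(mn)$ greedy runs, which gives the query bound. ∎

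**Theorem 3.** *For $p\ge5$ and $m\ge2$, Algorithm 2 has ratio at least $(1-2/\sqrt p)\rho$ under $p$-extendible constraints. It uses one exact maximization per function and polynomially many value and independence queries.*

*Proof.* We have $v\ge\mathrm{OPT}/m$. If $\ell\le\sqrt p$, then also $\mu\ge\mathrm{OPT}/\sqrt p$, so the ratio is at least $\alpha=\max\{1/m,1/\sqrt p\}$. This suffices because $\rho\le1/m+1/p\le(1+1/\sqrt p)\alpha$.

Otherwise $\ell/\sqrt p\le k\le2\ell/\sqrt p<\ell$, and the output has at most $\ell$ elements. By submodularity, $f_{i^*}(B)$ is at least the sum of the retained marginal values, hence at least $(1-2/\sqrt p)v$.

The other functions have optimum at least $\mathrm{OPT}-v$ with budget $\ell$. By Lemma 7, their expected total value is at least
$$\frac{1-1/\sqrt p}{p+1+\sqrt p}\,(\mathrm{OPT}-v)\ge\Big(1-\frac2{\sqrt p}\Big)\frac{\mathrm{OPT}-v}p.$$
Finally, $v+(\mathrm{OPT}-v)/p\ge\rho\,\mathrm{OPT}$ because $v\ge\mathrm{OPT}/m$. ∎

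**Corollary 1.** *Fix $m\ge2$ and $p\ge1$. For both constraint classes, the supremum of the ratios attainable with polynomially many local queries is $\Theta(1/m+1/p)$, with absolute constants. For $p$-extendible constraints it is $(1-O(p^{-1/2}))\rho$, uniformly in $m$.*

*Proof.* The set $B_{i^*}$ has ratio $1/m$, and Lemma 7 with $k=\ell$ gives ratio $(1-\epsilon)/(p+2)$. Combine these with Theorems 1–3. ∎

## 5 Conclusion

With polynomially many arbitrary queries about individual functions, the optimal two-stage ratio is $\Theta(1/m+1/p)$ under both $p$-matroid and $p$-extendible constraints. When $m\ge p$, the need to agree on one summary thus costs a factor of order $p$ by itself, even if every second-stage problem can be solved exactly.

Two gaps remain. For $p$-matroids, our constant $C$ is very large and the query bound is quasi-polynomial rather than exponential. For $p$-extendible systems, our two bounds meet only as $p\to\infty$, so we do not determine the exact ratio for small $p$.
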